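# Exact Mixing in an Unknown Markov Process, Given a Smoothing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized stopping rule which halts an unknown continuous-time Markov process, on an arbitrary state space, exactly in its stationary distribution $\pi$. The rule is told a bound $\tau$ on the relaxation time. For each $t\le\tau$ it is also given a finite partition within whose cells the process smooths out functions in time $t$, every cell having probability at least $\exp(-A(\tau/t)^\beta)$. If $\beta<1$ and the initial law is absolutely continuous with respect to $\pi$, the expected stopping time is $O_\beta(A\tau)$. This order is optimal, and for $\beta=1$ there may be no rule of finite mean. In particular, a reversible, uniformly elliptic diffusion in $\mathbb R^d$ whose unknown confining force grows like $|x|^{p-1}$, with known constants, can be stopped exactly in finite mean time when $p>2$, but not in general when $p=2$. In discrete time, no exact rule of finite mean exists even for the class of chains on a circle whose transition densities are trigonometric polynomials close to 1.

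## 1 Introduction

Imagine watching a particle diffuse in a medium about which only crude bounds are known. After a long time its position is nearly in equilibrium. Can an observer, who is unable to restart or steer the particle, name a moment at which it is in equilibrium exactly?

For an irreducible chain with a known finite number of states, the answer is yes. Asmussen, Glynn and Thorisson [2] found the first such rule. Lovász and Winkler [13] gave a combinatorial rule whose expected time is polynomial in the maximum hitting time, and showed that without further information the cover time is a lower bound. Propp and Wilson [15] attained that bound up to a constant factor.

These rules depend on repetition, since successive exits from one state are independent and identically distributed. So do the exact samplers for chains with an atom (see, e.g., [12]). But Brownian motion in the plane never returns to a given point, and regeneration times cannot be marked in the usual way without evaluating the transition density. Other tools are available when the dynamics are known. Göbel, Liu, Manurangsi and Pappik [6] repair an approximate sample from a finite space by a rare and expensive computation of its error, and paths of diffusions with known coefficients can be simulated exactly (see, e.g., [3]). Our observer can do neither.

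We show that smoothing can do the work of repetition. The observer is given a bound $\tau$ on the relaxation time and, for each $t\le\tau$, a finite partition such that running the process for a time of order $t$ makes functions nearly constant on its cells, in mean square. Suppose the cells have stationary probability at least $\exp(-A(\tau/t)^\beta)$ with $\beta<1$. Then one rule stops every such process exactly in equilibrium, from any absolutely continuous start, in expected time $O_\beta(A\tau)$ (Theorem 1). The rule looks at the process finitely often and asks only which cell it is in. We do not assume that the process is reversible, that its paths are continuous, or that the state space is compact or finite-dimensional.

The main application is to reversible diffusions in $\mathbb R^d$ with unknown potential and unknown diffusion matrix. Assume known ellipticity constants, and a confining force of order $|x|^{p-1}$, again with known constants. For $p>2$ exact mixing takes finite expected time, and given a bound $\tau\ge1$ on the relaxation time it takes $\tau$ times a polynomial in $d$ and those constants (Theorem 2). Classes of jump processes and of infinite-dimensional processes are covered as well.

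The general theorem is sharp in three respects. The order $A\tau$ cannot be improved. The exponent $\beta=1$ cannot be allowed, nor can $p=2$. Finally, continuous time is essential: in discrete time, no exact rule has finite mean on all chains with very smooth, nearly constant transition densities (Theorem 3).

The proof first pretends that exact stationary samples are available, and uses them to build an unbiased correction for the error of a fixed waiting time. The correction is needed so rarely that the rule can supply those samples by calling itself. Several ingredients are borrowed. We use Bernoulli factories [10, 14] in the form given by Huber [7], and his principle of local correctness [8]. A rare correction step appears in [6]. Working at finer and finer scales, with dissipation outrunning a subexponential cost, is the strategy of Lebeau and Robbiano [11] for controlling the heat equation. Our hypothesis is a relative of Wang's super Poincaré inequality [16], and $p=2$ is the familiar threshold for ultracontractivity [4, 9].

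## 2 Notation and Preliminaries

Throughout, $(X_t)_{t\ge0}$ is a measurable, time-homogeneous Markov process on a measurable space $S$, with jointly measurable transition kernels $P_t$ and stationary distribution $\pi$. Norms of functions and operators refer to $L^2(\pi)$, so $\|P_t\|\le1$. A product of kernels is read from left to right in time.

Given a finite partition of $S$ into *cells* of positive probability, put $\pi_c=\pi(\cdot\mid c)$. The *kernel of the partition* is $\Pi(x,\cdot)=\pi_c$ for $x\in c$. It acts on $L^2(\pi)$ as the orthogonal projection onto functions constant on cells. For the one-cell partition we write $\Pi_0$, so that $\Pi_0f=\pi(f)$.

The observer is given positive numbers $\beta,\theta,\tau$, a number $A\ge1$, and a finite partition $\mathcal P_t$ for each $0<t\le\tau$.

**Definition.** A process is *admissible* if the following hold for all $f\in L^2(\pi)$ and $0<t\le\tau$, where $\Pi$ is the kernel of $\mathcal P_t$:

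$$\|P_\tau-\Pi_0\|\le\tfrac12, \tag{A1}$$

$$\frac1t\int_0^t\|(I-\Pi)P_uf\|\,du\le\theta\|f\|, \tag{A2}$$

$$\pi(c)\ge\exp\big(-A(\tau/t)^\beta\big)\quad\text{for every }c\in\mathcal P_t. \tag{A3}$$

We shall take $\theta$ to be a small constant depending only on $\beta$. In examples, the first two conditions come from Poincaré inequalities.

**Lemma 1.** *Let $(P_t)$ be strongly continuous on $L^2(\pi)$ with generator $\mathcal L$, and put $\mathcal E(f)=-\langle f,\mathcal Lf\rangle$. Conditions (A1) and (A2) follow, respectively, from the inequalities*

$$\|f-\Pi_0f\|^2\le\tau\,\mathcal E(f),\qquad \|f-\Pi f\|^2\le\theta^2\big(t\,\mathcal E(f)+\tfrac12\|f\|^2\big)$$

*on the domain of $\mathcal L$.*

**Proof.** On this dense domain, $\frac{d}{du}\|P_uf\|^2=-2\mathcal E(P_uf)$. The first inequality therefore gives $\|P_\tau-\Pi_0\|\le1/e$. Also $\int_0^t\mathcal E(P_uf)\,du\le\|f\|^2/2$, so the second inequality bounds the average of $\|(I-\Pi)P_uf\|^2$ over $[0,t]$ by $\theta^2\|f\|^2$. Now apply Cauchy–Schwarz. □

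A *stopping rule* is a stopping time $T$ which may use independent auxiliary randomness. It is *exact* if $T<\infty$ almost surely and $X_T$ has law $\pi$. Time always means time spent watching the process, not computing.

The rules we construct alternately wait and ask which cell of some $\mathcal P_t$ contains the current state. Given the auxiliary randomness, only countably many observation times are possible, so the ordinary Markov property applies at these times. For the same reason, if the initial law is absolutely continuous with respect to $\pi$, any fixed $\pi$-null set is almost surely avoided at these times. We may therefore treat functions that agree $\pi$-almost everywhere as equal.

We first record the best bound one can hope for. The argument is a quantitative form of the nearly absorbing state used in [13].

**Proposition 1.** *Let $S=\{0,1\}$ and let each $\mathcal P_t$ consist of singletons. A rule that is exact for all admissible processes started at $0$ has $\mathbf ET\ge(A-1)\tau/2$ for one of them.*

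**Proof.** Put $\varepsilon=e^{-A}$. Consider the process which leaves 0 at rate $(1-\varepsilon)/\tau$ and leaves 1 at rate $\varepsilon/\tau$, together with its mirror image. Both are admissible. Let $t=(A-1)\tau$, and let $u$ be the probability that the rule stops by time $t$ if the path stays at 0 until then. The first process has $\pi(0)=\varepsilon$, so $ue^{-t/\tau}\le\varepsilon$ and $u\le1/e$. For the second process, $\Pr(T>t)\ge(1-u)e^{-\varepsilon(A-1)}\ge1/2$. □

## 3 Weighted Experiments

**Definition.** An *experiment* is an almost surely terminating rule of the kind just described, with two additions. It may *reset* the process, replacing the current state by a fresh independent sample from $\pi$. When it ends, at a state $X_{\rm end}$, it announces a *weight* $W\in[-1,1]$. Its *cost* is the supremum over starting states of the expected value of

$$(\text{number of resets})+(\text{time waited})/\tau .$$

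It *represents* an operator $Y$ with *size* $a$ if, for every bounded $f$,

$$Yf(x)=a\,\mathbf E_x\big[Wf(X_{\rm end})\big]\quad\text{for }\pi\text{-almost every }x.$$

The operator will depend on the unknown process. The experiment, its size and our bound on its cost must be the same for all admissible processes.

Call an experiment *invariant* if $X_{\rm end}$ has law $\pi$ when the starting state does, and *forgetful* if $X_{\rm end}$ has law $\pi$ from every starting state. These two notions ignore the weight.

Waiting for time $t$ represents $P_t$ with size 1 and cost $t/\tau$. If the cells of a partition have probability at least $\mu$, then its kernel $\Pi$ is represented with size 1 and cost at most $1/\mu$: note the current cell and reset until it appears again. Both experiments are invariant.

Representations can be combined as follows.

* The size can be increased by scaling down the weight.
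* For a product, run the experiments in order and multiply the weights. Sizes multiply and cost bounds add. If all factors are invariant, so is the product, and if in addition one is forgetful, so is the product.
* For a sum or difference, choose a term with probability proportional to its size, and attach the appropriate sign. Sizes add and cost bounds are averaged. An average over a parameter is handled by choosing the parameter at random. If all terms are invariant, or all forgetful, so is the result.

A representation built from waits and partition kernels by these operations alone will be called *naive*. Its size takes no account of cancellation, and can be much larger than the norm of the operator. To exploit cancellation we use the following theorem of Huber [7, Theorem 1].

*Given $C>1$ and $0<\eta<1$, there is an algorithm which turns flips of a coin with unknown heads probability $p\le(1-\eta)/C$ into one flip with heads probability exactly $Cp$, using at most $9.5\,C/\eta$ flips on average.*

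Part (a) of the next lemma is a quantitative version of subtraction as in [14]. Part (b) comes from [12].

**Lemma 2.** *(a) From i.i.d. samples in $[-1,1]$ with unknown mean $z$, where $|z|\le\varepsilon$ and $\varepsilon$ is known, one can produce a variable in $[-1,1]$ with mean $z/(4\varepsilon)$, using at most $1+181/\varepsilon^2$ samples on average.*

*(b) From a coin with unknown heads probability $p\ge\mu$, where $\mu>0$ is known, one can produce a flip with heads probability $\mu/(2p)$, using at most $76/\mu^2$ flips on average.*

**Proof.** (a) If $\varepsilon\ge1/4$, divide one sample by $4\varepsilon$. Otherwise turn each sample into a flip with heads probability $(1+z)/2$. Huber's algorithm with $C=2(1-2\varepsilon)$ and $\eta=\varepsilon$ gives a coin whose tails probability is $2\varepsilon-(1-2\varepsilon)z\le3\varepsilon$. Apply the algorithm again to this probability, with $C=1/(4\varepsilon)$ and $\eta=1/4$. We obtain a flip with heads probability

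$$\frac12-\frac{(1-2\varepsilon)z}{4\varepsilon}$$

from at most $(19/\varepsilon)(9.5/\varepsilon)$ samples on average. Output $-1/(2-4\varepsilon)$ on heads and $1/(2-4\varepsilon)$ on tails.

(b) With $\eta=\mu/2$, a flip with heads probability $(1-p)/(1-\mu/2)$ takes at most $38/\mu$ flips on average. Choose $J\ge0$ with $\Pr(J=j)=(\mu/2)(1-\mu/2)^j$, and report heads if $J$ such flips are all heads. This happens with probability $\sum_j(\mu/2)(1-p)^j=\mu/(2p)$, and $\mathbf EJ\le2/\mu$. □

We can now turn small norm into small size, provided the operator has a partition kernel on each side.

**Lemma 3.** *Let the cells of $\Pi$ have probability at least $\mu$. Suppose $Y$ has a representation of size $b$ and cost at most $N$, where $N\ge1$, and that $\|Y\|\le\delta\le b$ for all admissible processes. Then $\Pi Y\Pi$ has a forgetful representation of size $8\delta/\mu^3$ and cost at most $441\,(b/\delta)^2N/\mu^2$.*

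**Proof.** Let $m\le1/\mu$ be the number of cells, and put $y_{cc'}=\pi_c(Y1_{c'})$. Then $|y_{cc'}|\le\delta/\mu$, and

$$\Pi Y\Pi f(x)=\sum_{c'}y_{cc'}\,\pi_{c'}(f)\qquad(x\in c).$$

Note the cell $c$ of the starting state, and choose $c'$ uniformly among the $m$ cells. To draw a sample, reset until the state is in $c$, run the experiment for $Y$, and record its weight times $1_{c'}(X_{\rm end})$. These samples are i.i.d. with mean $y_{cc'}/b$. Lemma 2(a), with $\varepsilon=\delta/(b\mu)$, turns them into a variable $W_1$ of mean $\mu y_{cc'}/(4\delta)$.

Next use resets and Lemma 2(b) to obtain an independent $W_2\in\{0,1\}$ of mean $\mu/(2\pi(c'))$. Finally reset once more and end, with weight $W=W_1W_2\,1_{c'}(X_{\rm end})$. This experiment is forgetful, and

$$\mathbf E_x\big[Wf(X_{\rm end})\big]=\frac{\mu^2}{8m\delta}\sum_{c'}y_{cc'}\,\pi_{c'}(f).$$

Its size is thus $8m\delta/\mu^2\le8\delta/\mu^3$. It uses at most $182(b/\delta)^2$ samples on average, each costing at most $N+1/\mu\le2N/\mu$, and at most $77/\mu^2$ further resets on average. □

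## 4 Removing the Partitions

The error $P_t-\Pi_0$ of a long wait has small norm, but it does not have partition kernels at its ends. Inserting them leaves a remainder. We arrange for that remainder to contain eight copies of a similar error at a finer scale. Their sizes multiply while their costs only add, and this makes the recursion converge.

Fix $0<\beta<1$. Let $L\ge5$ be an integer, to be chosen large depending only on $\beta$, and set $\theta=e^{-L}$. Define

$$q=32^{1/(1-\beta)},\qquad \varphi_l=Aq^{\beta l},\qquad j_l=\lceil\varphi_l\rceil\qquad(l\ge0).$$

For $l\ge1$ let $t_l=\tau q^{-l}$, and let $\Pi_l$ be the kernel of $\mathcal P_{t_l}$. By (A3) its cells have probability at least $e^{-\varphi_l}$. For $l=0$ we use the one-cell kernel $\Pi_0$ and $t_0=2L\tau$. Put

$$F_l=\frac1{t_l}\int_0^{t_l}P_{t_l-u}\,\Pi_l\,P_u\,du,\qquad D_l=P_{t_l}-F_l .$$

Then $\|D_l\|\le\theta$. For $l\ge1$ this follows from (A2), and for $l=0$ from (A1), since $D_0=(P_\tau-\Pi_0)^{2L}$. The naive representation of $D_l$ has size 2 and cost at most $2L+e^{\varphi_l}$.

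Next let

$$s_l=8\sum_{i>l}16^{\,i-l-1}j_it_i .$$

Since $j_it_i\le2A\tau\,32^{-i}$ for $i\ge1$, we have

$$s_l\le A\tau,\qquad s_l=8\,(2s_{l+1}+j_{l+1}t_{l+1}). \tag{1}$$

This is the point at which $\beta<1$ is used. Finally define

$$Z_l=D_l^{\,j_l},\qquad R_l=P_{s_l}Z_lP_{s_l}.$$

Both operators have norm at most $e^{-L\varphi_l}$, and

$$R_0=P_{2s_0+j_0t_0}-\Pi_0. \tag{2}$$

**Lemma 4.** *If $L$ is sufficiently large in terms of $\beta$, then each $R_l$ has a forgetful representation of size $a_l=e^{-L\varphi_l/2}$ and cost at most $N_l=e^{3L\varphi_l}$.*

**Proof.** Constants in $O(\cdot)$ depend only on $\beta$, and in particular not on $L$, $A$ or $l$. Fix $l$ and write

$$\varphi=\varphi_l,\quad s=s_l,\quad Z=Z_l,\quad R=R_{l+1},\quad G=P_s-R^8 .$$

Note that $\varphi\ge1$ and $\varphi_{l+1}=O(\varphi)$. Expanding $GZG$ gives $R_l=\Psi_l(R)$, where

$$\Psi_l(U)=GZG+U^8ZP_s+P_sZU^8-U^8ZU^8. \tag{3}$$

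In this definition $G$ is held fixed.

*The first term.* Write $D,F,\Pi$ for $D_{l+1},F_{l+1},\Pi_{l+1}$. The operator $R^8$ is a product of waits and of $n=8j_{l+1}=O(\varphi)$ factors $D$. By (1), replacing every $D$ by $P_{t_{l+1}}=D+F$ turns this product into $P_s$. Making the replacements one at a time, from the left or from the right, gives

$$G=\sum_{i=1}^nP_{v_i}FH_i=\sum_{i=1}^nH_i'FP_{v_i'} .$$

Here $v_i,v_i'\le s$, while $H_i$ and $H_i'$ are the parts of the product $R^8$ after and before its $i$th factor $D$. They have norm at most 1.

Use the first formula for the left factor of $GZG$ and the second for the right. Then $GZG$ is a sum of $n^2$ terms, each an average of operators

$$P_v\,(\Pi Y\Pi)\,P_{v'},\qquad Y=P_uH_iZH'_{i'}P_{u'},$$

with known times $u,u',v,v'\le s$. Every such $Y$ has norm at most $\delta=e^{-L\varphi}$. Its naive representation has size $e^{O(\varphi)}$ and cost at most $Le^{O(\varphi)}$. By Lemma 3 with $\mu=e^{-\varphi_{l+1}}$, the operator $GZG$ has a forgetful representation with

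$$\text{size}\le e^{(-L+O(1))\varphi},\qquad\text{cost}\le Le^{(2L+O(1))\varphi}. \tag{4}$$

*The other terms.* Suppose $U$ has a forgetful representation of size $a_{l+1}$, and represent $Z$ naively. Then the last three terms of (3) together have a forgetful representation of size $p_la_l$, where

$$p_l=3\cdot2^{j_l}a_{l+1}^8/a_l\le e^{(-7L/2+O(1))\varphi_{l+1}}. \tag{5}$$

It calls the experiment for $U$ at most 16 times, and apart from these calls it costs at most $Le^{O(\varphi)}$.

By (4) and (5) we can choose $L$ so that, for every $l$:

* the size in (4) is at most $a_l/2$;
* each of the two representations costs at most $N_l/2$, not counting calls;
* $16p_l\le1/(2N_{l+1})$.

*The experiment.* Define $E_l$ as follows. With probability $1-p_l$, run the representation of $GZG$, with its size increased to $(1-p_l)a_l$. With probability $p_l$, run the representation of the other three terms, calling $E_{l+1}$ for each factor $U$.

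For $i>l$, the expected number of calls to $E_i$ during a run of $E_l$ is at most

$$\prod_{r=l}^{i-1}16p_r\le2^{l-i}/N_i .$$

Hence $E_l$ terminates almost surely, and its cost is at most $N_l/2+\sum_{i>l}2^{l-i}/2\le N_l$.

It remains to identify what $E_l$ represents. Fix $k>l$, and replace each call to $E_k$ by a single reset with weight zero. The truncated experiment is forgetful. It represents with size $a_l$ the operator $U_l$ determined by $U_k=0$ and $U_i=\Psi_i(U_{i+1})$.

For operators $U,U'$ of norm at most 1 we have

$$\|\Psi_i(U)-\Psi_i(U')\|\le32\,\|Z_i\|\,\|U-U'\|\le\tfrac12\|U-U'\|,$$

because $\|Z_i\|\le\theta<1/64$. As $\|R_i\|\le\theta$, downward induction gives $\|U_i-R_i\|\le2^{i-k}\theta$ and $\|U_i\|\le1$. Thus $U_l\to R_l$ as $k\to\infty$.

From every starting state, the truncated experiment agrees with $E_l$ except on an event of probability at most $2^{l-k}$. Letting $k\to\infty$ shows that $E_l$ is forgetful and represents $R_l$ with size $a_l$. □

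## 5 A Recursive Stopping Rule

Let $t_*=8(2s_0+j_0t_0)$, so that $t_*\le(16+32L)A\tau$. By (2), $\Pi_0-P_{t_*}=-R_0^8$. Let $E$ be the experiment which runs $E_0$ eight times and announces minus the product of the weights. By Lemma 4, it is a forgetful representation of $\Pi_0-P_{t_*}$ with size $\varepsilon=e^{-4LA}$ and cost at most $8e^{3LA}$.

We now dispense with resets. Stopping rule $\Gamma$ is as follows.

1. With probability $1/(1+2\varepsilon)$, wait for time $t_*$ and finish.
2. Otherwise carry out $E$. Whenever it asks for a reset, run a fresh copy of $\Gamma$ from the current state instead, and discard that copy's observations when it finishes. Let $W$ be the weight announced by $E$.
3. With probability $(1+W)/2$, finish. Otherwise run one more fresh copy of $\Gamma$, and then finish.

The process is stopped when the outermost copy finishes.

**Theorem 1.** *For every $0<\beta<1$ there are constants $\theta>0$ and $C$, depending only on $\beta$, with the following property. Given $\tau$, $A$ and the partitions $\mathcal P_t$, the rule $\Gamma$ is exact for every admissible process and every initial law absolutely continuous with respect to $\pi$. Its stopping time satisfies*

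$$\mathbf ET\le CA\tau .$$

**Proof.** Suppose first that the inner copies of $\Gamma$ are replaced by true resets. Since $(\Pi_0-P_{t_*})1=0$, we have $\mathbf E_xW=0$, so the last reset in step 3 is used with probability $1/2$. Since $E$ is forgetful, the expected value of a bounded function $f$ at the final state is

$$\frac1{1+2\varepsilon}\left[P_{t_*}f(x)+2\varepsilon\left(\frac{\pi(f)}2+\frac{\pi(f)-P_{t_*}f(x)}{2\varepsilon}+\frac{\pi(f)}2\right)\right]=\pi(f) \tag{6}$$

for almost every starting state $x$. Allowing for the probability of reaching them, steps 2 and 3 contribute at most

$$2\varepsilon\,(8e^{3LA}+1)\le18e^{-LA}\le\tfrac12 \tag{7}$$

to the cost.

Now we argue as in [8]. Let $\Gamma_0$ be a true reset, and let $\Gamma_n$ be the rule above with its inner copies replaced by $\Gamma_{n-1}$. By (6) and induction, $\Gamma_n$ ends at a state of law $\pi$, independent of everything that happened before it began. Its caller uses nothing else from it, so to the caller it is a reset.

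By (7), the expected number of calls at depth $i\le n$ in $\Gamma_n$ is therefore at most $2^{-i}$. Run $\Gamma$ and $\Gamma_n$ with the same path and auxiliary randomness until the first call at depth $n$. They coincide unless such a call occurs, which has probability at most $2^{-n}$. It follows that $\Gamma$ terminates almost surely and is exact.

Apart from its inner calls, each copy waits for an expected time of at most $t_*+\tau$. Summing over depths and applying Fatou's lemma gives $\mathbf ET\le2(t_*+\tau)\le CA\tau$. □

**Remark.** With probability at least $1-2e^{-4LA}$ the rule waits for a fixed time and never looks at the process. All the work of making the distribution exact is done on the remaining event.

## 6 Diffusions and Other Examples

For $p\ge2$ and $K\ge1$, let $\mathcal D(d,p,K)$ be the class of diffusions in $\mathbb R^d$ with generator

$$\mathcal Lf=e^{V}\operatorname{div}\big(e^{-V}M\nabla f\big),$$

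where the potential $V$ and the symmetric matrix field $M$ are smooth and satisfy

$$K^{-1}I\le M\le KI,\qquad\langle x,\nabla V(x)\rangle\ge\frac{|x|^p}K-K,\qquad|\nabla V(x)|\le K(1+|x|)^{p-1}.$$

For $M=I$ this is the Langevin diffusion $dX=-\nabla V\,dt+\sqrt2\,dW$. We assume no convexity, and no bounds on other derivatives of $V$ or $M$.

We use some standard facts (see [5]). Such a diffusion does not explode, has transition densities, and is reversible with respect to $\pi\propto e^{-V}dx$. Its Dirichlet form is $\mathcal E(f)=\int\langle M\nabla f,\nabla f\rangle\,d\pi$. The form domain is the closure of $C_c^\infty$ and contains the constants. The *relaxation time* is the least $\tau$ for which $\|f-\pi(f)\|^2\le\tau\mathcal E(f)$ for all $f$.

**Theorem 2.** *Let $p>2$. There is a rule, depending only on $d,p,K$, which is exact and has finite mean for every diffusion in $\mathcal D(d,p,K)$ and every initial law. If an upper bound $\tau\ge1$ on the relaxation time is also given, there is such a rule with $\mathbf ET\le(2dK)^{C(p)}\tau$.*

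**Proof.** Let $\beta=p/(2p-2)<1$ and take $\theta$ from Theorem 1. We write $B$ for known quantities of the form $(2dK)^{C(p)}$, which may change from line to line.

We first control the tail. Let $\xi(x)=|x|^{p-2}x$. For $f\in C_c^\infty$, integration by parts gives

$$\int f^2\big(\langle\xi,\nabla V\rangle-\operatorname{div}\xi\big)d\pi=2\int f\langle\xi,\nabla f\rangle\,d\pi\le\frac1{2K}\int f^2|x|^{2p-2}d\pi+2K^2\mathcal E(f).$$

Since $\operatorname{div}\xi=(d+p-2)|x|^{p-2}$, it follows that

$$\int f^2\left(\frac{|x|^{2p-2}}{2K}-(K+d+p)|x|^{p-2}\right)d\pi\le2K^2\mathcal E(f).$$

Define $r_0$ by $r_0^p=4K(K+d+p)$. The expression in parentheses is at least $|x|^{2p-2}/(4K)$ when $|x|\ge r_0$, and at least $-B$ elsewhere. So for $r\ge r_0$,

$$\int_{|x|>r}f^2\,d\pi\le Br^{2-2p}\left(\mathcal E(f)+\int_{|x|\le r_0}f^2\,d\pi\right). \tag{8}$$

By density this holds on the whole form domain.

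Apply (8), with $r=r_0$, to $f$ minus its Lebesgue average over $[-r_0,r_0]^d$. On that cube $V$ varies by at most $B$, so the Poincaré inequality for a cube yields $\|f-\pi(f)\|^2\le e^B\mathcal E(f)$. Thus if no bound $\tau$ is given we may use $\tau=e^B$. In either case (A1) holds, by Lemma 1.

Next we construct partitions. For $r\ge r_0$, put $h=K^{-1}(1+r\sqrt d)^{1-p}$. Cut $[-r,r]^d$ into equal cubes of diameter between $h/2$ and $h$, and let its complement be one more cell. On each small cube $c$ the potential varies by at most 1, and so

$$\int_c(f-\pi_c(f))^2d\pi\le eh^2\int_c|\nabla f|^2d\pi .$$

Using (8) for the outer cell, we obtain

$$\|f-\Pi f\|^2\le Br^{2-2p}\big(\mathcal E(f)+\|f\|^2\big). \tag{9}$$

To estimate the probabilities of the cells, normalize $V(0)=0$. Then $|V(x)|\le K(1+|x|)^p$. The radial derivative of $V$ is at least 1 for $|x|\ge r_0$, so $V(x)\ge|x|-B$ and $\int e^{-V}dx\le e^B$. The density of $\pi$ on $[-2r,2r]^d$ is therefore at least $\exp(-Br^p)$. Every cell contains a cube of diameter $h/2$ lying in this box, whence

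$$\pi(c)\ge\exp(-Br^p). \tag{10}$$

For $t\le\tau$, let $\mathcal P_t$ be the partition given by the least $r\ge r_0$ for which the coefficient $Br^{2-2p}$ in (9) is at most $\theta^2\min(t,1)/2$. Lemma 1 gives (A2). Moreover

$$r^p\le B\min(t,1)^{-\beta}\le B(\tau/t)^\beta,$$

so (10) gives (A3) with $A=B$. Wait one unit of time, to make the law absolutely continuous, and apply Theorem 1. □

At $p=2$ the conclusion fails, even for an observer who knows the process. The obstruction is familiar from Skorokhod embedding (see [1]); we include the short argument.

**Proposition 2.** *The Ornstein–Uhlenbeck process $dX=-X\,dt+\sqrt2\,dW$, started from a compactly supported law, has no exact stopping rule of finite mean.*

**Proof.** It is enough to follow the first coordinate. Let $\Phi$ be the standard normal distribution function. For $r>0$ define $g$ by $g(0)=0$, with $g'=\Phi/\Phi'$ on $(-\infty,r]$ and $g'=g'(r)$ on $[r,\infty)$. Then $g'$ is bounded, and $g''-xg'\le1$ away from $r$. If $T$ is exact and $\mathbf ET<\infty$, Itô's formula gives

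$$\mathbf ET+\mathbf Eg(X_0)\ge\pi(g)\ge\int_0^r\frac{\Phi(1-\Phi)}{\Phi'}\,dx-\int_{-\infty}^0\frac{\Phi^2}{\Phi'}\,dx .$$

The left side is constant for large $r$, and the last integral is finite. The first integrand is asymptotic to $1/x$, so letting $r\to\infty$ gives a contradiction. □

This process belongs to $\mathcal D(d,2,K)$. The estimates (8)–(10) remain valid for $p=2$, and make it admissible with $\beta=1$, for any $\theta$ and suitable $A$. Hence Theorem 1 cannot be extended to $\beta=1$.

Here are three more classes, in which reversibility is not assumed. Let $\mathbb T=\mathbb R/\mathbb Z$, let $\lambda$ denote Haar measure, and consider the following spaces and forms:

(a) $S=\mathbb T^d$ and $\mathcal E_0(f)=\int|\nabla f|^2d\lambda$;

(b) $S=\mathbb T^d$ and $\mathcal E_0(f)=\iint(f(x)-f(y))^2|x-y|^{-d-\alpha}\,d\lambda\,d\lambda$, where $0<\alpha<2$;

(c) $S=\mathbb T^{\mathbb N}$ and $\mathcal E_0(f)=\sum_{i\ge1}i^\gamma\int(\partial_if)^2d\lambda$, where $\gamma>1$.

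**Corollary 1.** *Fix one of these cases and $K\ge1$. Consider the processes with strongly continuous semigroup such that $K^{-1}\lambda\le\pi\le K\lambda$, and $\mathcal E\ge\mathcal E_0/K$ on the domain of the generator. A single rule is exact, with bounded mean, for all these processes and all absolutely continuous initial laws.*

**Proof.** In (a) and (b), cut every coordinate into $m$ equal arcs. In (c), do this for the first $\lceil m^{2/\gamma}\rceil$ coordinates. Let $\bar f$ be obtained by averaging $f$ over each cell with respect to $\lambda$. Then

$$\int(f-\bar f)^2d\lambda\le\eta\,\mathcal E_0(f).$$

In (a) and (c) this holds with $\eta=m^{-2}$, by tensorizing the Poincaré inequality for an interval. In (b) it holds with $\eta=d^{(d+\alpha)/2}m^{-\alpha}$, because a variance is half the mean squared difference of two independent values. Therefore

$$\|f-\Pi f\|^2\le\|f-\bar f\|^2\le K^2\eta\,\mathcal E(f).$$

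The choice $m=1$ provides $\tau$. The least $m$ with $K^2\eta\le\theta^2t$ provides $\mathcal P_t$, by Lemma 1. In (a) and (b) the cells have probability at least polynomial in $t$, so (A3) holds with $\beta=1/2$. In (c), $\log(1/\pi(c))=O(t^{-1/\gamma}\log(1/t))$ as $t\to0$, so (A3) holds with any $\beta\in(1/\gamma,1)$. □

Case (a) puts no bound on the drift of a diffusion, since the drift enters $\mathcal E$ only through $\pi$. Case (b) allows processes that move only by jumps.

## 7 Discrete Time

Lemma 4 divides a fixed interval of time into ever shorter pieces. We close by showing that in discrete time no amount of smoothness of the kernel makes up for the loss of this freedom.

Fix any norm $\|\cdot\|_*$ on the real trigonometric polynomials on $\mathbb T^2$ which dominates the supremum norm, for instance a large multiple of a $C^r$ norm. Let $\mathcal C$ be the class of chains on $\mathbb T$, started at $X_0=0$, whose transition density $p(x,y)$ is a trigonometric polynomial with $\|p-1\|_*<1/2$.

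A known chain in $\mathcal C$ can be stopped exactly in three steps on average. Writing $\pi(y)$ for the stationary density, one stops at step $i$ with probability $\pi(X_i)/(3p(X_{i-1},X_i))$.

**Theorem 3.** *No stopping rule is exact and has finite mean for every chain in $\mathcal C$.*

**Proof.** Suppose $T$ is such a rule. We show by induction on $k$ that, for every chain in $\mathcal C$, we have $T\ge k$ almost surely and $X_{T-k}$ has law $\pi$. This contradicts $T<\infty$.

The case $k=0$ is the hypothesis. Assume the statement for $k$. Since $X_0=0$ and $\pi$ has no atoms, $T\ge k+1$ almost surely. It remains to find the law of $X_{T-k-1}$.

Fix $p\in\mathcal C$ and a trigonometric polynomial $\psi$ with $|\psi|\le1$. Let $g(y)$ be the cosine of integer frequency $N$, where $N$ exceeds the degree of $p$. For small $|v|$, the density

$$p_v(x,y)=p(x,y)\big(1+v\,\psi(x)g(y)\big)$$

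belongs to $\mathcal C$. Probabilities and expectations without a subscript refer to $p$.

We have $\int p_v(x,y)g(y)\,dy=v\psi(x)/2$, so the stationary law $\pi_v$ satisfies $\pi_v(g)=v\,\pi_v(\psi)/2$. Since all the densities exceed $1/2$, also $\pi_v\to\pi$ in total variation as $v\to0$. Put

$$\eta_i=\psi(X_{i-1})g(X_i),\qquad\Lambda=\prod_{i=1}^T(1+v\eta_i).$$

Thus $\Lambda$ is the likelihood ratio of the stopped path, and $\mathbf E\Lambda=1$. The induction hypothesis, applied to $p_v$ and to $p$, gives

$$\lim_{v\to0}\frac1v\,\mathbf E\big[g(X_{T-k})(\Lambda-1)\big]=\frac{\pi(\psi)}2. \tag{11}$$

Under $p$ the $\eta_i$ are martingale differences bounded by 1. As $\mathbf ET<\infty$, we get $\mathbf E\sum_{i\le T}\eta_i=0$. Using $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, we find

$$\mathbf E(\sqrt\Lambda-1)^2=2-2\,\mathbf E\sqrt\Lambda\le-\mathbf E\log\Lambda\le v^2\,\mathbf ET .$$

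By Cauchy–Schwarz, for every $n$,

$$\mathbf E\big[|\Lambda-1|;\,T>n\big]\le|v|\sqrt{2\,\mathbf ET\,\big(\mathrm{Pr}_v(T>n)+\Pr(T>n)\big)} .$$

For fixed $n$ we have $\mathrm{Pr}_v(T>n)\to\Pr(T>n)$, and on $\{T\le n\}$ we may differentiate under the expectation. So (11) yields

$$\left|\frac{\pi(\psi)}2-\mathbf E\Big[g(X_{T-k})\sum_{i=1}^T\eta_i;\ T\le n\Big]\right|\le2\sqrt{\mathbf ET\,\Pr(T>n)} . \tag{12}$$

The right side does not depend on $N$. The expectation on the left is a finite sum, over $k+1\le m\le n$ and $1\le i\le m$, of terms

$$\mathbf E\big[\psi(X_{i-1})\,g(X_i)\,g(X_{m-k});\ T=m\big].$$

Each is the integral of $g(x_i)g(x_{m-k})$ against a bounded function of $(x_1,\dots,x_m)$ that does not depend on $N$. By the Riemann–Lebesgue lemma, it tends to zero as $N\to\infty$ unless $i=m-k$. In that case it tends to $\frac12\mathbf E[\psi(X_{m-k-1});\,T=m]$.

Letting first $N$ and then $n$ tend to infinity in (12), we conclude that $\mathbf E\psi(X_{T-k-1})=\pi(\psi)$. Since $\psi$ was arbitrary, $X_{T-k-1}$ has law $\pi$. □

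**Remark.** Two questions remain open. We do not know whether (A3) can be weakened to $\pi(c)\ge e^{-\varphi(t)}$ for an arbitrary known decreasing function $\varphi$ integrable at 0. Nor do we know whether $\Gamma$ can draw its random choices from the observed path, as the finite-state rule of [13] can.
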